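# The Price of Keeping Up with Greedy in Learning-Augmented Online Steiner Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for online Steiner tree with predicted terminals are constant competitive when the prediction is right. In experiments, they also cost barely more than the greedy algorithm when it is wrong. This paper determines how far the second property can be turned into a guarantee.

Call an algorithm $\varepsilon$-safe if its expected cost is at most $1+\varepsilon$ times that of greedy on every input. We prove that even with a perfect prediction, such an algorithm has competitive ratio $\Omega(1/\varepsilon)$ if it is deterministic and $\Omega\big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\big)$ if it is randomized. Both bounds are tight. In directed graphs the randomized bound becomes $\Theta(\log(1/\varepsilon))$. In each case we find the optimal ratio for every prediction error.

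## 1 Introduction

A learning-augmented algorithm is usually called robust if it keeps the worst-case competitive ratio of a classical algorithm. A user who already runs the classical algorithm may want more, because its cost on their inputs can be far below its worst case. They would like to know that adopting predictions loses at most one percent on whichever input occurs.

**Online Steiner Tree with Predicted Terminals.** A weighted graph is known, and $k$ terminals arrive one by one. Each must be joined to the earlier ones by buying edges irrevocably. The greedy algorithm joins each terminal to the nearest earlier one. Its ratio is $\Theta(\log k)$ in undirected graphs and $\Theta(k)$ in directed graphs, and both are optimal (Imase and Waxman 1991; Westbrook and Yan 1995).

Xu and Moseley (2022) gave the algorithm a predicted terminal set with $\eta$ errors. They obtained ratios $O(\log\eta)$ and $O(\eta+\log k)$, with lower bounds $\Omega(\log \eta)$ and $\Omega(\eta)$. Finer error measures were studied by Azar, Panigrahi, and Touitou (2022) and Bernardini et al. (2022). The framework of Ameli, Sanità, and Venzin (2025) removes the additive $\log k$. The dependence on $\eta$ alone is therefore settled.

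**Comparing with the Baseline.** The experiments of Xu and Moseley measure cost relative to greedy, and they show something these theorems do not cover. Bad predictions do very little harm. On distributions with nothing to learn, the loss is within one percent after a short training period. Can an algorithm guarantee this and still profit from good predictions?

General techniques give a first answer. One can treat greedy as renting and the predicted tree as buying. The trade-offs for ski rental (Karlin et al. 1994; Purohit, Svitkina, and Kumar 2018) and for combining two algorithms (Mahdian, Nazerzadeh, and Saberi 2012) then lead to ratios $O(1/\varepsilon)$ deterministically and $O(\log(1/\varepsilon))$ with randomization, given a perfect prediction. These are optimal for ski rental (Wei and Zhang 2020). A Steiner tree, however, can be bought in pieces, and a piece can serve the current terminal too. We know of no earlier lower bound on this trade-off for Steiner tree.

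### 1.1 Results

Let $T$ be the terminal set, $\hat T$ the prediction, and $\eta=\max(|T|,|\hat T|)-|T\cap\hat T|$. An algorithm is **$\varepsilon$-safe** if, for every graph, prediction and terminal sequence, its expected cost is at most $1+\varepsilon$ times the cost of greedy. Throughout, $0<\varepsilon\le 1/200$ and
$$R(\varepsilon)=\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$
We determine the best competitive ratio of an $\varepsilon$-safe algorithm on inputs with error at most $\eta$.

| | Deterministic | Randomized |
|---|---|---|
| Undirected | $\Theta(\log(\eta+2)+1/\varepsilon)$ | $\Theta(\log(\eta+2)+R(\varepsilon))$ |
| Directed | $\Theta(\eta+1/\varepsilon)$ | $\Theta(\eta+\log(1/\varepsilon))$ |

- **Lower bounds.** A constant ratio with perfect predictions forces a constant-factor loss to greedy on some input. The undirected hard instances for $\eta=0$ are outerplanar. The randomized bound holds even if the arrival order is also predicted correctly.
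- **Matching algorithms.** The undirected algorithms run in polynomial time. The randomized one beats the ski rental trade-off, which is impossible in directed graphs. It uses the fact that a metric space with a short spanning tree looks like a line at most places and scales.
- **A stronger baseline.** If greedy may also attach to intermediate vertices of its earlier paths, randomization no longer helps. The optimal ratio with a perfect prediction is then $\Theta(1/\varepsilon)$.

## 2 Online Undirected Steiner Tree

Like Xu and Moseley, we work in the metric completion of the graph, with distance $d$. This section proves the following theorem.

**Theorem 1.** *On undirected inputs with error at most $\eta$, the optimal competitive ratio of an $\varepsilon$-safe algorithm is $\Theta(\log(\eta+2)+1/\varepsilon)$ for deterministic algorithms and $\Theta(\log(\eta+2)+R(\varepsilon))$ for randomized algorithms. The upper bounds are attained in polynomial time without knowing $\eta$.*

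### 2.1 Preliminaries

Let $g(t)$ be the distance from terminal $t$ to the nearest earlier terminal, with $g=0$ for the first one. The *weight* of a set $S$ of terminals is $g(S)=\sum_{t\in S}g(t)$. Greedy pays $g(T)$, and $g(t)\le \mathrm{OPT}$ for every $t$.

The input may stop at any time, so safety applies to every prefix. If one requires $|T|=|\hat T|$, a prefix can be padded with zero-distance copies of the first terminal.

**Lemma 2** (Imase and Waxman 1991). *Every $S\subseteq T$ has $g(S)=O(\log(|S|+2))\,\mathrm{OPT}$. Without predictions, every algorithm has ratio $\Omega(\log k)$.*

The first statement follows by running greedy on $S$ alone, as in Xu and Moseley's analysis. The second also holds for randomized algorithms (see Garg et al. 2008).

**The Hard Graphs.** The vertices of $\mathcal H(b;w_0,\dots,w_n)$ are the multiples of $b^{-n}$ in $[0,1]$. For $0\le j\le n$, a *cell of level $j$* is an interval $I=[ib^{-j},(i+1)b^{-j}]\subseteq[0,1]$. Its endpoints are joined by an edge of *level* $j$, *width* $|I|$ and cost $w_j|I|$. An edge that has an endpoint strictly inside $I$ belongs to a proper subcell of $I$.

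We predict all vertices. The edges of level $n$ show that $\mathrm{OPT}\le w_n$. We may assume that the algorithm buys edges of $\mathcal H$, by replacing metric edges with shortest paths.

**Purchase Procedures.** A *purchase procedure* receives a set $P\subseteq \hat T$, a number $B>0$, and a tree on $P$ of cost at most $B$. It is started during the input and serves the terminals handed to it. At some moment it may *purchase* $P$, meaning that it connects all of $P$ to the terminals. Afterwards it acts greedily. It has *delay* $M\ge1$ if the following hold.

1. At all times, its expected cost is at most $1+\varepsilon$ times the weight handed to it.
2. The moment of purchase does not depend on its random choices.
3. If $\mathrm{OPT}\le B$, it has purchased $P$ once the terminals of $P$ that it has served have weight at least $MB$.

The next reduction uses the doubling idea of Azar, Panigrahi, and Touitou (2022).

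**Lemma 3.** *A purchase procedure with delay $M$ gives an $\varepsilon$-safe algorithm with ratio $O(M+\log(\eta+2))$.*

*Proof.* Ignore any terminal that lies in a set already purchased. Let $Q$ be the weight of the other terminals so far. Act greedily until $Q>0$, and then work in phases. A phase that begins with $Q=h$ ends as soon as $Q\ge 2h$. It runs a fresh procedure with $B=h/(2M)$.

To choose $P$, use the algorithm of Garg (2005). Given $j$, it finds in polynomial time a tree on at least $j$ points that costs at most twice the cheapest such tree. Run it on $\hat T$ for every $j$, and keep the largest tree of cost at most $B$.

The phases do not depend on random choices. The expected cost is thus at most $(1+\varepsilon)Q\le(1+\varepsilon)g(T)$, which proves safety. It remains to bound $Q$.

Suppose $B\ge4\,\mathrm{OPT}$. The set $T\cap\hat T$ has a spanning tree of cost at most $2\,\mathrm{OPT}$, so $|P|\ge|T\cap\hat T|$. Hence $|T\setminus P|\le|T\setminus\hat T|+|\hat T\setminus P|\le2\eta$. By Lemma 2, $g(T\setminus P)\le Y$, where $Y=O(\log(\eta+2))\,\mathrm{OPT}$ does not depend on $P$.

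Put $h^*=8M\,\mathrm{OPT}+2Y$. If no phase begins with $h\ge h^*$, then $Q\le 2h^*+\mathrm{OPT}$. Otherwise, the first such phase has $h\le2h^*+\mathrm{OPT}$. If it ends, it has served weight at least $h-Y\ge MB$ from $P$. Then $P$ has been purchased, and $Q$ grows by at most $Y$ afterwards. So $Q\le 2h+\mathrm{OPT}+Y=O(h^*)$. ∎

### 2.2 Warm-up: Deterministic Algorithms

A deterministic procedure with delay $1/\varepsilon$ is immediate. It acts greedily and buys the tree once it has served weight $B/\varepsilon$ from $P$. We show that this cannot be improved.

In the hard instance, finer edges are slightly more expensive per unit width. The algorithm can buy them ahead of time for a small surcharge. The adversary then moves to a still finer level, so the surcharge is never recovered.

**Theorem 4.** *Every deterministic $\varepsilon$-safe algorithm has ratio $\Omega(1/\varepsilon)$ on some input with $\eta=0$.*

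*Proof.* Let $b=n=\lceil1/\varepsilon\rceil$. Set $w_j=1+j/n$ for $j<n$, and $w_n=4$. By postponing purchases, we may assume that the algorithm maintains a tree and serves each terminal by a simple path that stops at the first tree vertex. This increases its cost on no prefix.

A simple path between the endpoints of a cell $I$ that stays inside $I$ consists of edges whose cells partition $I$. This follows by induction: unless it is the edge of $I$, it crosses the children of $I$ in order.

The adversary first requests $0$ and $1$. From then on, the tree vertices will cut $[0,1]$ into cells, which we call *pieces*.

Let $I$ be a piece of level $j<n$ whose left endpoint is a terminal. To *sweep* $I$, request from left to right those endpoints of its children that are not yet terminals. Greedy pays at most $w_{j+1}|I|$. Each path that the algorithm buys stays in $I$ and crosses whole children, and all children but one are eventually crossed. So $I$ is cut into new pieces $K$, and the algorithm pays at least
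$$\sum_K w_{\mathrm{level}(K)}|K|-w_{j+1}|I|/n. \tag{1}$$

The adversary keeps a pointer $p$, initially $0$. While $p<1$, it looks at the piece $I$ with left endpoint $p$.

- If $I$ has level at most $n-2$, it sweeps $I$.
- If $I$ has level $n-1$, it sweeps $I$ and moves $p$ to the right endpoint of $I$.
- If $I$ has level $n$, it *skips*: it moves $p$ to $p+b^{-(n-1)}$ and requests that vertex if it is not yet a terminal.

The pointer is always a terminal and a multiple of $b^{-(n-1)}$. When it reaches $1$, all pieces have level $n$.

Define $\Psi=\sum_K(1+\mathrm{level}(K)/n)|K|$ over the current pieces. Let $\Lambda$ be the total width of the level-$n$ pieces that were not created by sweeping a piece of level $n-1$. Let $D$ be the algorithm's cost minus greedy's cost. After the first two requests, $D\ge\Psi-1+2\Lambda$.

A sweep of $I$ changes these quantities so that
$$\Delta D\ge\Delta\Psi+2\Delta\Lambda-5|I|/n.$$
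For $j\le n-2$, this follows from (1), because $w_{j+1}=1+j/n+1/n$. For $j=n-1$, we have $\Delta D\ge-4|I|/n$, $\Delta\Psi=|I|/n$ and $\Delta\Lambda=0$.

A skipped cell consists of pieces counted in $\Lambda$, and greedy pays at most twice its width. All skips together therefore lower $D$ by at most $2\Lambda$.

Let $S$ be the sum of $|I|$ over all sweeps. At the end $\Psi=2$, so $D\ge1-5S/n\ge 1-5\varepsilon S$. Greedy has paid at most $3+4S$. Safety gives
$$1-5\varepsilon S\le\varepsilon(3+4S),$$
so $S\ge(1-3\varepsilon)/(9\varepsilon)$. The algorithm has paid at least $S/2$. Finally, request all remaining vertices. Then $\eta=0$ and $\mathrm{OPT}\le4$. ∎

### 2.3 A Lower Bound for Randomized Algorithms

A randomized algorithm can hide its early purchases. They then produce savings, which pay for further early purchases. The next proof limits the growth of this process to a factor $O(n)$ in each of $n$ rounds.

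**Theorem 5.** *Every randomized $\varepsilon$-safe algorithm has ratio $\Omega(R(\varepsilon))$ on a fixed input with $\eta=0$.*

*Proof.* Let $n$ be the largest integer with $2\varepsilon(2n+1)^n\le1$, so that $n=\Theta(R(\varepsilon))$. Take $b=2$ and $w_j=1+j/n$. Round $0$ requests $0$ and $1$. For $1\le j\le n$, round $j$ requests the odd multiples of $2^{-j}$. Put $a_0=1$ and $a_j=1/2$ for $j\ge1$. Greedy pays at most $a_jw_j\le1$ in round $j$.

After round $j$, the bought edges of level at least $j$ have total width at least $a_j$. This is clear for $j=0$. For $j\geq1$, the midpoint of each cell of level $j-1$ must be joined to an endpoint by such edges inside that cell.

Let $u_j$ be the expected total width of the edges of level greater than $j$ bought by the end of round $j$. At that time, the bought edges of level exactly $j$ have expected width at least $a_j-u_j$. For $j<n$, safety after round $j$ therefore gives
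$$\sum_{i\le j}w_i(a_i-u_i)+w_{j+1}u_j\le(1+\varepsilon)\sum_{i\le j}a_iw_i .$$
Write $U_j=u_0+\dots+u_j$ and $U_{-1}=0$. Since $w_{j+1}-w_j=1/n$, we obtain $u_j/n\le\varepsilon n+2U_{j-1}$. Thus
$$U_j\le(2n+1)U_{j-1}+\varepsilon n^2,\qquad U_{n-1}\le\frac{\varepsilon n(2n+1)^n}{2}\le \frac n4 .$$
The expected cost is at least $\sum_{i<n}(a_i-u_i)\ge n/4$, while $\mathrm{OPT}\le2$. ∎

### 2.4 An Optimal Randomized Algorithm

We now show that the $\log\log$ factor in Theorem 5 is real.

**Theorem 6.** *There is a polynomial-time randomized purchase procedure with delay $O(R(\varepsilon))$.*

The algorithm IOAPT of Xu and Moseley supplements a direct connection with a piece of the predicted tree of comparable cost. We instead replace the greedy edge by a path through predicted points that is only $1+O(\beta)$ times as long. Here $\beta\le1/192$ is a parameter fixed later. These paths save a constant fraction of greedy's cost, so an investment is repaid $\Omega(1/\beta)$ times.

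**Intervals.** Identify vertices at distance zero. Shortcut an Euler tour of the given tree to a path through $P$ of length at most $2B$. Let $x(p)\in[0,2B]$ be the position of $p$ along it, so that $d(p,q)\le|x(p)-x(q)|$. We say that an interval contains $p$ if it contains $x(p)$.

We use two *grids*: the half-open dyadic subintervals of $[0,4B)$, and those of $[-4B/3,8B/3)$. For each length $h$, endpoints from different grids are at least $h/3$ apart. So in one of the grids, a given position is at least $h/6$ from both ends of its interval of length $h$.

A terminal $t$ handed to the procedure is *active* if $t\in P$ and $0<g(t)\le B$. For such $t$, choose a grid interval $I_t$ containing it with
$$g(t)/4<|I_t|\le g(t)/2,$$
and with both ends at least $|I_t|/6$ from $x(t)$. This interval contains no earlier terminal. Consequently:

$(\star)$ If $t$ precedes $t'$, and $I_t$ and $I_{t'}$ are intersecting intervals of the same grid, then $I_{t'}\subsetneq I_t$.

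**Polygons.** Fix a grid. A partition of a grid interval into grid intervals defines a *polygon*. This is the path that visits, in order, the first and last points of $P$ in each nonempty part. Halving a part $K$ lengthens the polygon by an amount $e(K)\ge0$ that depends only on $K$. No polygon is longer than $2B$, so $\sum_K e(K)\le2B$. Define
$$A(I)=\sum_{K\supsetneq I}\frac{e(K)}{|K|},\qquad A(x)=\sum_{K\ni x}\frac{e(K)}{|K|}.$$
Then $\int A(x)\,dx\le2B$.

The *class* of $I$ is $\lfloor A(I)/\beta\rfloor$. An interval is a *break* if its halves have a larger class than it has. A position $x$ lies in at most $A(x)/\beta$ breaks, so the breaks have total length at most $2B/\beta$. This is a stopping-time decomposition in the style of David and Semmes (1993).

Halve $I$ recursively, stopping at breaks and at intervals with at most one point of $P$. Let $\Gamma(I)$ be the resulting polygon, and let $u,v$ be its ends. Every part $K$ has the same class as $I$. Hence
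$$\mathrm{length}(\Gamma(I))=d(u,v)+\sum_{\text{parts }K}|K|\big(A(K)-A(I)\big)\le d(u,v)+\beta|I|. \tag{2}$$

**Detours.** The *right detour* of an active terminal $t$ starts at $t$, visits in order the vertices of $\Gamma(I_t)$ to the right of $x(t)$, and then goes to the nearest earlier terminal. Its *span* is the part of $I_t$ to the right of $x(t)$. The left detour is symmetric. Each span has length at least $g(t)/24$. A detour is *cheap* if it costs at most $(1+6\beta)g(t)$.

Let $W=1000B$. Divide the active terminals into consecutive *windows*, closing a window as soon as its weight reaches $W$. Each window has weight at most $2W$.

**The Detour Rule:** An active terminal $t$ is served as follows.

- **Case 1:** If a detour bought earlier in this window has a vertex within distance $g(t)/2$ of $t$, connect $t$ to that vertex.
- **Case 2:** Otherwise, if $t$ has a cheap detour, buy one.
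- **Case 3:** Otherwise, buy the greedy edge.

This rule is deterministic. We show that much of the weight falls in Case 1.

Let $Z\supseteq T$ be a finite set of points. A terminal $t$ is *flat in $Z$* if there is a real function $\phi$ on $\{z\in Z:d(z,t)\le g(t)\}$ such that all $p,q$ in this ball satisfy
$$\big|\,|\phi(p)-\phi(q)|-d(p,q)\,\big|\le\beta g(t).$$

**Lemma 7.** *If $Z$ has a spanning tree of cost at most $L$, the terminals that are not flat in $Z$ have weight $O(\beta^{-1}\log(1/\beta))\,L$.*

Estimates of this kind originate with Jones (1990), and David and Schul (2021) prove them for doubling metrics. We need a version without the doubling assumption, and give a direct proof in Appendix A.

**Lemma 8.** *If $\mathrm{OPT}\le B$, the terminals in Case 3 have total weight $O(B/\beta^2)$.*

*Proof.* We may assume that $P$ meets $T$. Then $Z=P\cup T$ has a spanning tree of cost at most $3B$. By Lemma 7, the terminals that are not flat have weight $O(B/\beta^2)$.

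Next consider the terminals $t$ for which $I_t$ contains a break $K$ with $|K|\ge\beta|I_t|$. By $(\star)$, distinct terminals have distinct intervals. The intervals corresponding to one break $K$ thus have total length at most $2|K|/\beta$. These terminals also have weight $O(B/\beta^2)$.

We show that every other active terminal $t$ has a cheap detour. Write $g=g(t)$, let $s$ be the nearest earlier terminal, and let $u,v$ be the ends of $\Gamma(I_t)$. Both ends are within $g/2$ of $t$.

If $t$ is not a vertex of $\Gamma(I_t)$, its part is a break, and inserting $t$ adds at most $\beta|I_t|$ to the length. By (2), the polygon through $t$ has length at most $d(u,v)+\beta g$. Therefore
$$d(u,t)+d(t,v)\le d(u,v)+\beta g.$$
Moreover, the portion from $t$ to $v$ has length at most $d(t,v)+\beta g$, and likewise for $u$.

Normalize $\phi$ so that $\phi(t)=0$ and $\phi(s)\ge0$. Name the ends so that $\phi(v)\ge\phi(u)$. Then
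$$\phi(v)\ge\phi(u)+d(u,v)-\beta g\ge d(u,v)-d(u,t)-2\beta g\ge d(t,v)-3\beta g.$$
Also $\phi(v)\le g/2+\beta g\le g-\beta g\le\phi(s)$. It follows that
$$d(v,s)\le\phi(s)-\phi(v)+\beta g\le g-d(t,v)+5\beta g.$$
The detour through $v$ costs at most $(1+6\beta)g$. ∎

**Lemma 9.** *In the first $n$ windows, the terminals in Case 2 have weight at most $384nB+192B/\beta$.*

*Proof.* Let $J_t$ be the span of the detour bought for $t$. We claim that $J_t$ and $J_{t'}$ are disjoint whenever $t\ne t'$ share their grid, window, direction and the class of their intervals.

Suppose not. Say that $t$ comes first and both detours go right. By $(\star)$, $I_{t'}\subsetneq I_t$. Since $I_{t'}$ meets $J_t$ and does not contain $t$, it lies entirely to the right of $x(t)$.

The classes agree, so no $K$ with $I_{t'}\subsetneq K\subseteq I_t$ is a break. In the partition defining $\Gamma(I_t)$, the part containing $t'$ therefore either lies inside $I_{t'}$ or has $t'$ as its only point. In both cases $\Gamma(I_t)$ has a vertex in $I_{t'}$. This vertex is on the detour of $t$ and within $g(t')/2$ of $t'$. So $t'$ falls in Case 1, a contradiction.

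Now fix a grid and a position $x$. List the Case 2 terminals of this grid with $x\in J_t$ in arrival order. Their intervals are nested, so both the window number and the class are nondecreasing. At most $n+A(x)/\beta$ pairs of window and class occur. By the claim, each pair occurs at most twice.

Integrating over $x$ and adding the two grids gives $\sum_t|J_t|\le16nB+8B/\beta$. The lemma follows from $g(t)\le24|J_t|$. ∎

**The Purchase Procedure:** Serve inactive terminals greedily. Keep a credit $c$, initially $0$. At the start of each window, set
$$p=\min\{1,\;c/(24\beta)\}.$$
With probability $p$, serve the whole window by the detour rule. Otherwise serve it greedily and only simulate the rule. When the window closes, let $h$ be its Case 1 weight under the rule, and update
$$c\leftarrow \frac c2+\frac{ph}{2W}+\varepsilon.$$
If now $cW\ge B$, purchase $P$ by buying the given tree.

**Proof of Theorem 6.** The credit does not depend on the random choices, so neither does the moment of purchase.

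Call $1+\varepsilon$ times the weight served, minus the expected cost, the *slack*. We show by induction that the slack is at least $cW$ between windows. At any time during a window, the expected surcharge for detours is at most $p\cdot6\beta\cdot2W\le cW/2$, so the slack stays nonnegative. By the end of the window, Case 1 has saved at least $ph/2$ in expectation, and the factor $1+\varepsilon$ has contributed at least $\varepsilon W$. This justifies the update. The slack also covers the purchase.

It remains to bound the delay when $\mathrm{OPT}\le B$. Every terminal of $P$ with positive weight that is handed to the procedure is then active. By Lemmas 8 and 9, there is an absolute constant $C$ such that Cases 2 and 3 have weight at most $384nB+CB/\beta^2$ in the first $n$ windows.

Take $\beta=\sqrt{C/n}$, with $n$ large enough that $\beta\le1/192$. This weight is then less than $nW/2$, so Case 1 has weight at least $nW/2$. Call a window *good* if $h\ge W/4$. Since $h\le2W$ always, at least $n/8$ of the first $n$ windows are good.

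Suppose that there is no purchase by the end of window $n$, so that $c<1/1000$ throughout. After the first window, $c\ge\varepsilon$. Each later window multiplies $c$ by at least $1/2$. A good window raises it to at least $\min\{1/8,\ c/(192\beta)\}$, and the first alternative would trigger the purchase. Therefore
$$\frac1{1000}>\varepsilon\,2^{-n}(192\beta)^{-(n/8-1)}=\varepsilon\, n^{(1/16-o(1))n}.$$
This fails for a suitable $n=O(R(\varepsilon))$, which we fix in advance. The delay is at most $2000n$. The grids need only polynomial depth and have at most $|P|$ nonempty intervals at each depth, so the running time is polynomial. ∎

**Proof of Theorem 1.** For the upper bounds, apply Lemma 3 to the deterministic procedure and to Theorem 6. Theorems 4 and 5 give the lower bounds in $\varepsilon$. Lemma 2 with $k=\eta$ and an uninformative prediction gives $\Omega(\log(\eta+2))$. The larger of two lower bounds is at least half their sum. ∎

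## 3 Online Steiner Tree in Directed Graphs

Here each terminal needs a directed path from a root. Let $g(t)$ be the least distance to $t$ from the root or an earlier terminal. In this setting the ski rental trade-off is optimal.

**Theorem 10.** *On directed inputs with error at most $\eta$, the optimal ratio of an $\varepsilon$-safe algorithm is $\Theta(\eta+1/\varepsilon)$ for deterministic algorithms and $\Theta(\eta+\log(1/\varepsilon))$ for randomized algorithms.*

As in the directed result of Xu and Moseley, running time is unrestricted.

*Proof.* We begin with the lower bounds. Take $\lceil1/\varepsilon\rceil$ correctly predicted terminals. The root has an edge of cost $1/2$ to each of them and an edge of cost $1$ to a hub. The hub has a free edge to each terminal, so $\mathrm{OPT}\le1$.

Let $p_j$ be the probability that the hub edge is owned after $j$ requests. Safety gives
$$p_j+\tfrac12\sum_{i\le j}(1-p_i)\le(1+\varepsilon)\tfrac j2,\qquad\text{so}\qquad p_j\le\varepsilon j+\sum_{i<j}p_i.$$
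A deterministic algorithm thus has $p_j=0$ for all $j<1/\varepsilon$ and pays $\Omega(1/\varepsilon)$. A randomized algorithm has $p_j\le\varepsilon(2^j-1)$ by induction and pays $\Omega(\log(1/\varepsilon))$.

The bound $\Omega(\eta)$ comes from a standard example, used with an uninformative prediction. Take a complete binary tree with free edges from children to parents, and an external root with a unit edge to each leaf. Request the $\eta$ nodes of a random path from the top to a leaf, in that order. An algorithm that postpones unneeded purchases must buy a new leaf with probability at least $1/2$ at each step, whereas $\mathrm{OPT}=1$.

For the upper bounds, repeat the proof of Lemma 3. Let $P$ be a largest subset of $\hat T$ that can be connected from the root at cost at most $B$, and take $Y=2\eta\,\mathrm{OPT}$. Delay $M$ then gives ratio $O(M+\eta)$. The deterministic procedure is unchanged.

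For the randomized procedure, group the terminals of $P$ into windows of weight between $2B$ and $3B$. This is possible because each has weight at most $B$. Serve all other terminals greedily. Serving the first window greedily earns slack at least $c=\varepsilon B$.

In each later window, while $c<B$, buy the tree with probability $c/B$ and serve the window for free. Otherwise serve it greedily. This spends $c$ and saves at least $2c$ in expectation, so we can double $c$. After $O(\log(1/\varepsilon))$ windows we have $c\ge B$. We then buy the tree with certainty and declare the purchase. ∎

## 4 A Stronger Baseline

On an undirected graph that is not complete, greedy can be strengthened to connect each terminal to the nearest vertex of its own tree. Call this algorithm Greedy$^+$. It pays at most $g(T)$, so our lower bounds apply to it. In fact the randomized bound becomes exponentially larger.

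**Theorem 11.** *Among randomized algorithms whose expected cost is always at most $1+\varepsilon$ times that of Greedy$^+$, the optimal ratio for $\eta=0$ is $\Theta(1/\varepsilon)$.*

*Proof.* For the upper bound, follow Greedy$^+$ until it has spent $\mathrm{MST}(\hat T)/\varepsilon$, and then buy a minimum spanning tree of $\hat T$. If an unpredicted terminal ever arrives, buy the current tree of Greedy$^+$ and follow it from then on.

For the lower bound, take $n=\lfloor1/(64\varepsilon)\rfloor$, $b=2$ and $w_j=1+j/n$. Subdivide every edge of $\mathcal H$ into $q=\lceil1/\varepsilon\rceil$ equal parts, and predict the original vertices.

Request $0$ and $1$. For $j=1,\dots,n-1$ in turn, toss a fair coin. On heads, *play* level $j$ by requesting from left to right all multiples of $2^{-j}$ that are not yet terminals. Greedy$^+$ serves each by one edge of level $j$, since both coarser and finer routes cost more. Its total cost $G$ is at most $2n$.

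Call an edge of level $j\ge1$ *early* if the algorithm buys all of it before the coin for level $j$ is tossed. For $j=n$, this means at any time during the sequence above. Let $U$ be the total width of the early edges. Given that an edge is early, its level goes unplayed with probability at least $1/2$.

Suppose the input ends by requesting all subdivision vertices on the edges of Greedy$^+$. This is free for Greedy$^+$, and it forces the algorithm to own at least $q-1$ parts of each such edge. Hence
$$(1-1/q)\,\mathbb E G+\tfrac12\mathbb E U\le(1+\varepsilon)\,\mathbb EG,$$
which gives $\mathbb EU\le8\varepsilon n\le1/8$.

Suppose instead that the input ends by requesting the remaining original vertices. Then $\eta=0$ and $\mathrm{OPT}\le2$, and the distribution of $U$ is unchanged. As in Theorem 5, after playing level $j$ the algorithm owns edges of level at least $j$ with total width at least $1/2$. Those of higher level are early, so those of level $j$ have width at least $1/2-U$. The expected cost is at least $(n-1)(1/4-\mathbb EU)\ge(n-1)/8$. ∎

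## 5 Conclusion

Staying within $1+\varepsilon$ of greedy has an unavoidable price, and that price is additive with the price of prediction error. Randomization lowers it exponentially. In undirected graphs, geometry lowers it by a further factor of $\Theta(\log\log(1/\varepsilon))$. The constants in our randomized algorithm are large, and we have not evaluated it experimentally. It would be interesting to know whether the same gain over ski rental is available for Steiner forest.

## A Omitted Proofs

**Proof of Lemma 7.** Embed $Z$ isometrically in $\ell_\infty^{|Z|}$. A *network* is a finite tree whose edges are real intervals, together with a 1-Lipschitz map $f$ into this space. It is *$r$-dense* if every point of $Z$ is within distance $r$ of its image. Let $\Phi(r)$ be the infimum of the lengths of $r$-dense networks. This function is nonincreasing and takes values in $[0,L]$.

Fix $r=2^j\le L$, and let $N$ be the set of non-flat terminals with $r\le g(t)<2r$. Any two of them are at distance at least $r$. Put
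$$\rho=\beta r/5,\qquad D=\Phi(\rho)-\Phi(5r).$$
We will prove that
$$|N|=O(1+D/\rho). \tag{3}$$

Take a $\rho$-dense network of length at most $\Phi(\rho)+\rho$. Any modification that leaves it $5r$-dense can shorten it by at most $D+\rho$. We use this fact three times.

*Pruning.* Root the tree. Keep only the root and the points that have a descendant at tree distance at least $\rho$. The resulting network $F$ is $2\rho$-dense. Below each non-root leaf of $F$, a path of length $\rho$ was removed, and these paths are disjoint. So $F$ has $O(1+D/\rho)$ leaves and splits at its branch points into $O(1+D/\rho)$ paths.

For each $z\in Z$, fix $y_z\in F$ with $\|f(y_z)-z\|\le2\rho$. The points $y_t$ with $t\in N$ are at pairwise tree distance at least $r-4\rho\ge r/2$. On each path, discard the $O(1)$ of them that are within $4r$ of an end. From the rest, select a constant fraction $N'$ such that the closed arcs $S_t$ of length $8r$ centered at $y_t$ are pairwise disjoint. These arcs contain no branch points. It suffices to bound $|N'|$.

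Call $t\in N'$ *bent* if the images of the two ends of $S_t$ are less than $8r-\rho$ apart. Call it *crowded* if some $y'_t\in F\setminus S_t$ has $\|f(y'_t)-f(y_t)\|\le3r$.

Every $t\in N'$ is bent or crowded. Suppose it is neither. Each $z$ with $d(z,t)\le g(t)$ has $\|f(y_z)-f(y_t)\|\le2r+4\rho\le3r$, so $y_z\in S_t$. Since $t$ is not bent, $f$ shrinks distances within $S_t$ by at most $\rho$. Let $\phi(z)$ be the coordinate of $y_z$ along $S_t$. Then $\phi$ distorts distances by at most $5\rho\le\beta g(t)$. So $t$ is flat, a contradiction.

*Bent terminals.* Replace the arc of each bent terminal by a straight segment between its ends. Each replacement saves more than $\rho$, and the network remains $(4r+2\rho)$-dense. There are therefore at most $1+D/\rho$ bent terminals.

*Crowded terminals.* Sample each crowded terminal independently with probability $1/2$. Drop a sampled $t$ if $y'_t$ lies in the arc of another sampled terminal. The arcs are disjoint, so each crowded terminal survives with probability at least $1/4$. Hence we can choose at least a quarter of them so that none of their points $y'_t$ lies in any of their arcs.

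For each chosen $t$ in turn, add a straight segment from $y_t$ to $y'_t$. Earlier steps have not touched $S_t$, so the cycle created contains one half of $S_t$. Delete the interior of that half. Each step leaves a tree and saves at least $4r-3r=r$. All points $y_t$ are retained, so the final network is $(4r+2\rho)$-dense. There are therefore at most $4(D+\rho)/r$ crowded terminals. This proves (3).

Finally, sum over $j$. The non-flat terminals have weight at most
$$O(L)+O(1/\beta)\sum_j\big(\Phi(\beta2^j/5)-\Phi(5\cdot2^j)\big).$$
Each positive number lies in $O(\log(1/\beta))$ of the intervals $[\beta2^j/5,\ 5\cdot2^j]$. Since $\Phi$ is monotone with values in $[0,L]$, the sum is $O(\log(1/\beta))\,L$. ∎
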